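\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tU}{\tilde{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\soft}{soft}

\title{Change-point detection in the second-order structure of high-dimensional linear time series under arbitrary correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To segment the second-order structure of a time series, one compares differences of local sums of squares with a threshold. The correct threshold depends on the unknown serial dependence, so existing guarantees assume mixing, summable correlations or a particular form of long memory. We show that no such assumption is needed for Gaussian series, or for linear series whose innovations are sub-Gaussian with bounded densities.

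Our main result is that the difference between two local sums of squares, normalized by the $L^2$ norms of the raw periodograms, is sub-Gaussian uniformly over all autocovariance functions and all sample sizes. No spectral density, ergodicity or bandwidth is involved. This gives a segmentation method in any dimension, with finite-sample control of false discoveries. Its thresholds are of the order of those available when the autocovariances are known.

For Gaussian panels we also show that this validity costs nothing in the usual minimax sense. We attain the exact detection constant for a change in one of many components, and the optimal rate at every sparsity level for a change shared by several.
\end{abstract}

\section{Introduction}

Changes in variances and autocovariances have been studied at least since Picard (1985) and Incl\'an and Tiao (1994). For high-dimensional series, Cho and Fryzlewicz (2015) proposed Sparsified Binary Segmentation (SBS). It passes the data through many linear filters, squares the outputs, and keeps the CUSUM statistics that exceed a threshold. Their example (B) shows the difficulty in choosing that threshold: autocorrelation produces large CUSUMs where there is no change, and in a large panel some sequence is likely to be affected. Their theory assumes uniformly summable correlations, and their implementation simulates thresholds from fitted AR(1) models.

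Related methods make restrictions of the same kind. Aue et al.\ (2009) estimate a long-run covariance under weak dependence, and Barigozzi et al.\ (2018) use a bootstrap. The minimax results of Wang et al.\ (2021) and Moen (2024) concern independent observations. Luo et al.\ (2026) obtain optimal localization under exponential mixing, with a threshold that depends on the mixing parameters. The self-normalized tests of Shao and Zhang (2010) and Zhang and Shao (2026) avoid a bandwidth, but are calibrated by functional limit theorems. For regression parameters, Preinerstorfer and P\"otscher (2016) show that standard autocorrelation-robust tests can have size one over quite small classes of Gaussian errors. We know of no earlier method for second-order segmentation whose false alarm probability is controlled over all stationary Gaussian series.

In this paper we show that such control is possible, and that it does not reduce the detectable region. Let $U$ and $\tU$ be two stretches of length $n$ from \emph{any} centred stationary Gaussian series. Theorem \ref{thm:main} implies that, for an absolute constant $c>0$ and all $x>0$,
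\begin{equation}\label{eq:intro}
\p\left(\frac{\big|\sum_t U_t^2-\sum_t \tU_t^2\big|}{\sqrt{V(U)+V(\tU)}}>x\right)\le e^{1-cx^2},
\qquad V(U)=\frac1n\sum_{|h|<n}\Big(\sum_t U_tU_{t+h}\Big)^2 .
\end{equation}
The series may have long memory, a root arbitrarily close to the unit circle, or a singular spectrum. The inequality resembles Efron's (1969) bound for Student's statistic, with stationarity in place of independence and symmetry. Its Gaussian tail allows a union bound over exponentially many filters and intervals.

Integrals of the squared periodogram, such as $V$, are familiar in the asymptotic theory of short-memory series; see e.g.\ Dette et al.\ (2011). However, (\ref{eq:intro}) cannot be proved by bounding the numerator and denominator separately. For a random sinusoid, the numerator has only exponential tails and the denominator is small with polynomial probability. We instead use a deterministic inequality for Toeplitz matrices (Lemma \ref{lem:key}), derived from linear prediction. It says that a vector with much energy in the leading eigenspaces of a Toeplitz covariance matrix must have a periodogram of large norm. Thus the directions that can cause a false alarm also raise the threshold.

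Section \ref{sec:generic} states the inequality and a version with the exact leading constant. Section \ref{sec:seg} applies it to multiple change-points in multivariate series. Section \ref{sec:opt} treats optimality and sparsified aggregation, and Section \ref{sec:scope} describes the limits of the results. All proofs are given in the Appendix.

\section{Periodogram normalization in a generic setting}\label{sec:generic}

We impose the following condition on a random vector $X$.
\begin{itemize}
\item[(A)] $X=\sum_{j\ge1}b_j\varepsilon_j$ for deterministic vectors $b_j$ with $\sum_j\|b_j\|^2<\infty$. The $\varepsilon_j$ are independent with mean zero and variance one, satisfy $\E\exp(\varepsilon_j^2/\beta^2)\le2$, and have densities bounded by $\beta$.
\end{itemize}
Every centred Gaussian vector satisfies (A) with $\beta=2$. The condition is preserved by linear maps and places no restriction on the covariance matrix.

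Integrals and $L^q$ norms of functions are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For $x=(x_0,\ldots,x_{n-1})^\top$ with $n\ge2$, let $\hat x(\omega)=\sum_tx_te^{it\omega}$ and let $I_x=|\hat x|^2/n$ be the periodogram. Put
\[
S(x)=\|x\|^2=n\int I_x,\qquad V(x)=n\int I_x^2,\qquad M(x)=\max_\omega I_x(\omega).
\]
By Parseval's identity, this is the $V$ of (\ref{eq:intro}). For $m>0$, our threshold is
\begin{equation}\label{eq:tau}
\tau_m(x)=\inf_{\theta>0}\left\{m\theta+n\int\min\big(I_x,\,I_x^2/\theta\big)\right\}\ \le\ 2\sqrt{mV(x)} .
\end{equation}
The truncation prevents a few large periodogram values from inflating the threshold unnecessarily. Note that $\tau_m(cx)=c^2\tau_m(x)$ and $\tau_m\le\tau_{\kappa m}\le\kappa\tau_m$ for $\kappa\ge1$.

\subsection{The main inequality}

\begin{thm}\label{thm:main}
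Let $U,\tU\in\R^n$ each satisfy (A) and have the same Toeplitz covariance matrix $\Gamma$. Their joint law is arbitrary. There are constants $C_1,C_2$, depending only on $\beta$, such that for all $m\ge1$,
\begin{align}
\p\Big(|S(U)-S(\tU)|>C_1\{\tau_m(U)+\tau_m(\tU)\}\Big)&\le e^{-m},\label{eq:valid}\\
\p\Big(\tau_m(U)>C_2\{\sqrt m\,\|\Gamma\|_F+m\|\Gamma\|\}\Big)&\le e^{-m}.\label{eq:oracle}
\end{align}
\end{thm}

Inequality (\ref{eq:intro}) follows from (\ref{eq:tau}) and (\ref{eq:valid}), with $0/0=0$. The expression in braces in (\ref{eq:oracle}) is the Hanson--Wright threshold that one would use if $\Gamma$ were known. So one function of the data is both valid and of the oracle order for every $\Gamma$, including those for which even the variance cannot be estimated consistently.

\subsection{The exact leading constant}

For $X\in\R^T$ with $T=2n$, let $Q(X)$ be the sum of squares of the first $n$ entries minus that of the last $n$.

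\begin{thm}\label{thm:sharp}
There is an absolute constant $C_3$ such that, for every centred Gaussian $X\in\R^{2n}$ with Toeplitz covariance matrix, every $m\ge1$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:sharp}
\p\Big(|Q(X)|>(1+\epsilon)\sqrt{2mV(X)}+C_3\,\epsilon^{-2}mM(X)\Big)\le7e^{-m}.
\end{equation}
\end{thm}

This is Bernstein's inequality with both of its parameters read off the raw periodogram. Theorem \ref{thm:opt} below shows that the factor $\sqrt2$ cannot be reduced.

\section{Segmentation of multivariate time series}\label{sec:seg}

We observe $\bX_1,\ldots,\bX_T\in\R^p$ and assume the following.
\begin{itemize}
\item[(B1)] The vector of all $pT$ observations satisfies (A).
\item[(B2)] There are change-points $0=\eta_0<\eta_1<\cdots<\eta_N<\eta_{N+1}=T$ such that, within each segment $(\eta_r,\eta_{r+1}]$, $\cov(\bX_t,\bX_u)$ depends only on $t-u$.
\end{itemize}
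Correlations over time, across components and between segments are otherwise arbitrary, as are $p$ and $N$. Write $\delta_r=\min(\eta_r-\eta_{r-1},\eta_{r+1}-\eta_r)$. We say that an interval \emph{covers} $\eta_r$ if it contains both $\eta_r$ and $\eta_r+1$.

\subsection{Filters and the algorithm}

As in SBS, we work with squared filter outputs. Fix a countable family of filters
\[
w^{(k)}_t=\sum_{u=0}^{L_k}\psi_{k,u}^\top\bX_{t-u},\qquad \psi_{k,u}\in\R^p,
\]
and weights $\pi_k>0$ with $\sum_k\pi_k\le1$. The wavelet coefficients of the components, with their pairwise sums and differences, are the choice of Cho and Fryzlewicz (2015). Another choice consists of all $X^{(j)}_t$ and $X^{(j)}_t+X^{(l)}_{t-h}$, with weights proportional to $p^{-2}(h+1)^{-2}$. The variances of these outputs determine every auto- and cross-covariance.

For a block $B=(s,s+n]$ with $n\ge2(L_k+1)$, let $U_B^{(k)}=(w^{(k)}_t)_{s+L_k<t\le s+n}$. This vector uses only observations in $B$. Given $\alpha\in(0,1)$, set
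\[
m(n,k)=\log\frac{T^2}{n^2\,\alpha\,\pi_k}.
\]

\begin{description}
\item[Periodogram-normalized segmentation]
\item[Step 0] For $n=2,4,8,\ldots$ and integers $j\ge0$ with $(j+3)n\le T$, form the interval $J=(jn,(j+3)n]$. Let $B$ and $B'$ be its first and last thirds.
\item[Step 1] Mark $J$ if, for some $k$ with $n\ge2(L_k+1)$ and with $m=m(n,k)$,
\[
|S(U_B^{(k)})-S(U_{B'}^{(k)})|>C_1\{\tau_m(U_B^{(k)})+\tau_m(U_{B'}^{(k)})\}.
\]
\item[Step 2] Output a shortest marked interval, and unmark every interval that meets it. Repeat until none is marked.
\end{description}

Step 2 is the narrowest-over-threshold rule of Baranowski et al.\ (2019). The form of guarantee (i) below follows Fryzlewicz (2024); Bastian et al.\ (2026) give a high-dimensional version for mean changes with i.i.d.\ errors. The new ingredient is the calibration in Step 1.

\subsection{Consistency of the algorithm}

Let $\Delta_{r,k}$ be the absolute difference between the variances of $w^{(k)}$ in the two segments adjacent to $\eta_r$. Let $\Gamma^-$ and $\Gamma^+$ be the covariance matrices of $U^{(k)}_B$ for blocks of length $n$ in these segments. We call $\eta_r$ \emph{detectable at the dyadic length $n$} if $5n\le\delta_r$ and, for some $k$ with $n\ge2(L_k+1)$,
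\begin{equation}\label{eq:detect}
n\Delta_{r,k}>C_4\max_\pm\Big\{\sqrt{m(n,k)}\,\|\Gamma^\pm\|_F+m(n,k)\|\Gamma^\pm\|\Big\}.
\end{equation}

\begin{thm}\label{thm:seg}
There is $C_4$, depending only on $\beta$, such that under (B1)--(B2) the following hold together with probability at least $1-\alpha$.
\begin{itemize}
\item[(i)] Every output interval covers a change-point. In particular, there are at most $N$ of them.
\item[(ii)] Every change-point detectable at length $n$ is covered by an output interval of length at most $3n$, which covers no other change-point.
\end{itemize}
\end{thm}

Suppose that we use $d$ filters of bounded length with equal weights, and that every change alters the variance of some output by at least $\Delta$. Let $\gamma$ denote the autocovariance of that output on either side of the change, and let $\ell=\log(dT/\alpha)$.
\begin{itemize}
\item If $\sum_h|\gamma(h)|$ is bounded, spacings of order $\ell/\Delta^2$ suffice to recover $N$, and the intervals have length $O(\ell/\Delta^2)$. For comparison, the theory of SBS requires spacings polynomial in $T$.
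\item If $|\gamma(h)|\le C(1+|h|)^{-b}$ with $0<b<1/2$, then $\|\Gamma^\pm\|_F=O(n^{1-b})$ and the same holds with $(\ell/\Delta)^{1/b}$. In this range, sums of squares need not obey a central limit theorem.
\end{itemize}
The algorithm is the same in both cases. The outputs that do not change may be correlated in any way.

\section{Optimality in high dimensions}\label{sec:opt}

We now consider a centred Gaussian panel $X^{(1)},\ldots,X^{(d)}$ of length $T=2n$, with a possible change at time $n$. The null hypothesis $\cH_0$ consists of \emph{all} stationary centred Gaussian $d$-variate series. The level $\alpha\in(0,1/2)$ is fixed. We compare tests valid on $\cH_0$ with tests that are told the null distribution.

\subsection{A change in one component}

Let $\Phi$ reject when the event in (\ref{eq:sharp}) occurs for some component, with
\[
m=\log(7d/\alpha),\qquad \epsilon=\min\{1,(m\log^2T/T)^{1/6}\}.
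\]
By Theorem \ref{thm:sharp}, $\Phi$ has level $\alpha$ on $\cH_0$ for all $T$ and $d$.

Fix any absolutely summable autocovariance $\gamma$ with strictly positive spectral density. Let $\Gamma$ be its $T\times T$ Toeplitz matrix, and put
\[
v=\sum_h\gamma(h)^2,\qquad \Delta_T^2=16\,\varrho\,v\,\frac{\log d}{T}.
\]
Let $\cH_1(\gamma,\varrho)$ consist of the panels in which some component is stationary on each half, has a variance jump of at least $\Delta_T$, and has a covariance matrix $\Gamma_1$ with $\|\Gamma_1-\Gamma\|\le\Delta_T^{1/2}$.

\begin{thm}\label{thm:opt}
Let $d\to\infty$ with $\log d=o(T/\log^2T)$.
\begin{itemize}
\item[(i)] If $\varrho>1$, the power of $\Phi$ tends to one uniformly on $\cH_1(\gamma,\varrho)$.
\item[(ii)] If $0<\varrho<1$, every test with level $\alpha$ under the single law $\mathcal N(0,\Gamma)^{\otimes d}$ has minimal power at most $\alpha+o(1)$ on $\cH_1(\gamma,\varrho)$.
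\end{itemize}
\end{thm}

Hence one test attains, for every such $\gamma$, the exact detection boundary for a statistician who knows $\gamma$ and knows that the components are independent.

\subsection{Sparsified aggregation}

The aim of the thresholded sum in SBS is to pool evidence across components. We show that pooling is also compatible with validity on $\cH_0$. The construction is separate from Theorem \ref{thm:main} and cruder. It splits the data into almost independent sets of frequencies, uses one set to choose sparse weights, and treats the others as replicates, in the spirit of Ibragimov and M\"uller (2010).

Let $q=\lceil60\log(3/\alpha)\rceil$. Fix real, even, periodic $C^\infty$ functions $g_0,\ldots,g_q$ with disjoint supports and $\|g_j\|_2=1$, and let $c_{j,u}$ be their Fourier coefficients. For $n\ge4$ put $R=\lfloor\sqrt n/2\rfloor$ and $B=(R^2,n-R^2]$, and define
\begin{gather*}
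W^{(k)}_{j,t}=\sum_{|u|\le R}c_{j,u}X^{(k)}_{t-Ru},\qquad
Q_{j,k}=|B|^{-1/2}\sum_{t\in B}\big\{(W^{(k)}_{j,t})^2-(W^{(k)}_{j,t+n})^2\big\},\\
Z_j=\sum_{k=1}^d\soft_\zeta(Q_{0,k})\,Q_{j,k},\qquad \soft_\zeta(z)=\operatorname{sign}(z)(|z|-\zeta)_+ .
\end{gather*}
Let $\bar c=\max_j\sum_u|c_{j,u}|$ and $\epsilon_R=\max_j\sum_{|u|>R}|c_{j,u}|$. The latter decays faster than any power of $T$. The test $\Psi$ rejects if
\begin{equation}\label{eq:psi}
\min_{1\le j\le q}Z_j>10^5q\,\bar c^{\,3}\alpha^{-5}\,n\epsilon_R\,\|\bX_1\|^4 .
\end{equation}

In the alternative $\cH_2(s,\varrho)$, the components are independent. Component $k$ follows $X^{(k,-)}$ up to time $n$ and $X^{(k,+)}$ afterwards. These two series are jointly stationary Gaussian, and each has spectral density at most $2$ with respect to $d\omega/2\pi$. Writing $\Delta_k(h)$ for the difference of their autocovariances, we require that at most $s\le d$ of the $\Delta_k(0)$ are non-zero and that
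\[
\sum_{|h|\ge R}|\Delta_k(h)|\le\tfrac12|\Delta_k(0)|\ \text{ for all }k,\qquad
T\sum_k\Delta_k(0)^2\ge\varrho\,s\log(1+\sqrt d/s).
\]

\begin{thm}\label{thm:pool}
For all $n\ge4$, $d\ge1$ and $\zeta\ge0$, the test $\Psi$ has level $\alpha$ on $\cH_0$. There are positive constants $C_5,C_6,c_7$, depending only on $\alpha$ and the $g_j$, such that the following hold when $\log d=O(\log T)$ and $T$ is large.
\begin{itemize}
\item[(i)] With $\zeta^2=C_5\max\{0,\log(d/s^2)\}$, $\Psi$ has power at least $1-\alpha$ throughout $\cH_2(s,C_6)$.
\item[(ii)] No test with level $\alpha$ under i.i.d.\ standard normal data has power at least $1-\alpha$ throughout $\cH_2(s,c_7)$.
\end{itemize}
\end{thm}

The rate $s\log(1+\sqrt d/s)$ is that of sparse signal detection in independent Gaussian noise; see Collier et al.\ (2017) and, for mean changes, Liu et al.\ (2021).

\section{Scope of the results}\label{sec:scope}

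Some structural condition such as (A) is necessary. Let $X_t=\sigma_t\xi_t$ with i.i.d.\ standard normal $\xi_t$, where $\sigma_t$ is an independent stationary Markov chain on $\{1,2\}$ with switching probability $1/T$. This series is stationary and sub-Gaussian. Yet with probability at least $1/e$ it switches exactly once, and it then has the law of a Gaussian series with a variance change at a uniformly chosen time.

Condition (B2) asks for exact second-order stationarity between change-points. The locally stationary wavelet processes of Cho and Fryzlewicz (2015) are Gaussian, but satisfy (B2) only approximately, and we do not analyse that approximation. Theorem \ref{thm:seg} gives simultaneous confidence intervals, whose lengths carry a logarithm that refined point estimates can avoid under mixing (Luo et al., 2026).

Finally, our finite-sample constants are large. The proof gives $C_1=406$ for Gaussian data, which is too conservative for routine use. The best value is left open.

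\appendix

\section{Proof of Theorem \ref{thm:main}}

In this section $c$ and $C$ are positive constants depending only on $\beta$. Let $\xi_1,\ldots,\xi_q$ be linear forms in the $\varepsilon_j$ with orthonormal coefficient sequences. We use three published results. They are stated for finitely many $\varepsilon_j$, and extend to (A) by taking $L^2$ limits.
\begin{itemize}
\item[(F1)] (Hanson--Wright; Rudelson and Vershynin, 2013.) For real $\mu_i$ and $t>0$,
\[
\p\Big(\Big|\sum_i\mu_i(\xi_i^2-1)\Big|>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\sum_i\mu_i^2},\frac t{\max_i|\mu_i|}\Big)\Big\}.
\]
\item[(F2)] (Rudelson and Vershynin, 2015.) The density of $(\xi_1,\ldots,\xi_q)$ is at most $C^q$.
\item[(F3)] (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6.) Let $U$ satisfy (A) with covariance $\Gamma$, let $G\sim\mathcal N(0,\Gamma)$, and let $\|\cdot\|_*\le\|\cdot\|$ be a seminorm. For $m\ge1$, with probability at least $1-e^{-m}$, we have $\|U\|_*\le C(\E\|G\|_*+\sqrt{m\|\Gamma\|})$.
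\end{itemize}
We also use the Carath\'eodory--Toeplitz theorem: the entries of a positive semidefinite Toeplitz matrix are Fourier coefficients of a finite positive measure. Such a matrix therefore extends to positive semidefinite Toeplitz matrices of every size.

Let $\Gamma\ne0$ be a real positive semidefinite $n\times n$ Toeplitz matrix with eigenvalues $u_i$. Define
\[
\Sigma=\bI+\Gamma,\qquad K=\bI-\Sigma^{-1},\qquad D=\sum_i\log(1+u_i^2).
\]
With $\iota=(1,0,\ldots,0)^\top$, let $a=\Sigma^{-1}\iota/(\iota^\top\Sigma^{-1}\iota)^{1/2}$ and $\varphi=\iota-a$. Thus $a$ is the normalized prediction-error filter of the series after unit white noise has been added.

\begin{lem}\label{lem:pred}
$n\|\varphi\|^2\le5D$.
\end{lem}
\noindent\textbf{Proof.}
Let $\Gamma_k$ be the $k\times k$ sections of an infinite Toeplitz extension of $\Gamma$. Put $\Lambda_k(s)=\log\det(\bI+s\Gamma_k)$ and $\Lambda_0=0$. By the Schur complement formula,
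\[
\ell_k(s):=\Lambda_k(s)-\Lambda_{k-1}(s)=\log\min\{z^\top(\bI+s\Gamma_k)z:\ z\in\R^k,\ z_0=1\}.
\]
So $\ell_k(s)$ is non-increasing in $k$. We have $a^\top\Sigma a=1$ and $a_0=e^{-\ell_n(1)/2}$. Taking $z=a/a_0$ at $s=2$ gives $\ell_n(2)\le\ell_n(1)+a^\top\Gamma a$. Therefore
\[
\|\varphi\|^2=2(1-a_0)-a^\top\Gamma a\le2\ell_n(1)-\ell_n(2).
\]
Monotonicity gives $n\ell_n(1)\le\Lambda_n(1)$ and $n\ell_n(2)\ge\Lambda_{2n}(2)-\Lambda_n(2)$.

Write $\Gamma_{2n}=FF^\top$, and let $F_1,F_2$ be the first and last $n$ rows of $F$. Then $F_1F_1^\top=F_2F_2^\top=\Gamma$. By concavity of $\log\det$,
\[
\Lambda_{2n}(2)=\log\det(\bI+2F_1^\top F_1+2F_2^\top F_2)\ge\frac12\sum_{j=1}^2\log\det(\bI+4F_j^\top F_j)=\Lambda_n(4).
\]
Combining these bounds,
\[
n\|\varphi\|^2\le\sum_i\log\frac{(1+u_i)^2(1+2u_i)}{1+4u_i}
=\sum_i\log\Big(1+u_i^2\,\frac{5+2u_i}{1+4u_i}\Big)\le5D.\eqno\square
\]

For $z\in\R^n$, let $L_z$ be the lower triangular Toeplitz matrix with first column $z$. The formula of Gohberg and Semencul (1972) states that $\Sigma^{-1}=L_aL_a^\top-L_bL_b^\top$, where $b=(0,a_{n-1},\ldots,a_1)^\top$. Hence
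\begin{equation}\label{eq:gs}
K=L_\varphi+L_\varphi^\top-L_\varphi L_\varphi^\top+L_bL_b^\top,\qquad\|b\|\le\|\varphi\|.
\end{equation}

\begin{lem}\label{lem:key}
$x^\top Kx\le29\,\tau_D(x)$ for every $x\in\R^n$.
\end{lem}
\noindent\textbf{Proof.}
Let $y\in\R^n$. Let $g$ be a bounded function whose Fourier coefficients equal $y_t$ for $0\le t<n$ and vanish for $t\ge n$; those with $t<0$ are unrestricted. For $0\le j<n$, the entry $(L_z^\top y)_j=\sum_kz_ky_{j+k}$ is the $j$th Fourier coefficient of $g\overline{\hat z}$. Thus
\begin{equation}\label{eq:hankel}
\|L_z^\top y\|\le\|g\hat z\|_2 .
\end{equation}
The vector $r=L_y^\top y$ lists the lagged products of $y$ at non-negative lags, so $\|\hat y\|_4^4\le2\|r\|^2$. By (\ref{eq:hankel}), $\|r\|\le\|g\|_4\|\hat y\|_4$. Together these give $\|r\|\le\sqrt2\|g\|_4^2$. Since $y^\top L_\varphi^\top y=\varphi^\top r$, (\ref{eq:gs}) and (\ref{eq:hankel}) yield
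\begin{equation}\label{eq:y}
y^\top Ky\le2\sqrt2\,\|\varphi\|\,\|g\|_4^2+\|\varphi\|^2\|g\|_\infty^2 .
\end{equation}

Now fix $x$ and $\theta>0$, and put
\[
f=\hat x\,\mathbb I(I_x\le\theta),\qquad P_1=n\int I_x\,\mathbb I(I_x>\theta),\qquad P_2=n\int\frac{I_x^2}\theta\,\mathbb I(I_x\le\theta).
\]
Then $\|\hat x-f\|_2^2=P_1$, $\|f\|_4^4=n\theta P_2$ and $\|f\|_\infty^2\le n\theta$. The Fourier coefficients $f_t$ of $f$ are real. For $0\le t<n$ set
\[
y_t=\Big(1-\frac t{n-1}\Big)f_t,\qquad\tilde y_t=\frac t{n-1}f_t .
\]
By Bessel's inequality, $\|x-y-\tilde y\|^2\le P_1$.

Let $g$ be the convolution of $f$ with the Fej\'er kernel whose coefficients are $(1-|t|/(n-1))_+$. It is admissible for $y$ in (\ref{eq:y}), and its $L^4$ and $L^\infty$ norms are at most those of $f$. By Lemma \ref{lem:pred},
\[
y^\top Ky\le2\sqrt{10D\theta P_2}+5D\theta\le7(D\theta+P_2).
\]
The time reversal of $\tilde y$ arises in the same way from $e^{i(n-1)\omega}f(-\omega)$, and $K$ commutes with time reversal. So the same bound holds for $\tilde y^\top K\tilde y$. As $0\preceq K\preceq\bI$, the triangle and Cauchy--Schwarz inequalities give
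\[
x^\top Kx\le\Big\{\sqrt{P_1}+2\sqrt{7(D\theta+P_2)}\Big\}^2\le29(D\theta+P_1+P_2).
\]
It remains to minimize over $\theta$.\hfill$\square$

\begin{lem}\label{lem:small}
If $U$ satisfies (A) and has covariance $\Gamma$, then $\p(U^\top KU<cD)\le2e^{-cD}$.
\end{lem}
\noindent\textbf{Proof.}
Let $\xi_i$ be the standardized principal components of $U$ for which $u_i>0$. Their coefficient sequences are orthonormal, and $U^\top KU=\sum_i\mu_i\xi_i^2$ with $\mu_i=u_i^2/(1+u_i)$. Let $u_*$ be a large constant, chosen below.

Suppose first that the indices with $u_i\le u_*$ contribute at least $D/2$ to $D$. Over these indices, $\mu_i\le u_*$ and $s:=\sum\mu_i\ge D/\{2(1+u_*)\}$. By (F1), their contribution to $U^\top KU$ is below $s/2$ with probability at most $2\exp(-cs/u_*)$.

Otherwise the indices with $u_i>u_*$ contribute at least $D/2$. Over these indices, (F2) gives
\[
\E\exp\Big(-\sum\mu_i\xi_i^2\Big)\le\prod C\sqrt{\pi/\mu_i}\le\prod(1+u_i^2)^{-1/8}\le e^{-D/16},
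\]
provided $u_*$ is large enough in terms of $\beta$. By Markov's inequality, their contribution is below $D/32$ with probability at most $e^{-D/32}$.\hfill$\square$

\medskip
\noindent\textbf{Proof of (\ref{eq:valid}).}
The case $\Gamma=0$ is trivial. Otherwise the event is unchanged when $U$ and $\tU$ are multiplied by the same positive number. We may therefore assume $D=\kappa m$, with $\kappa\ge1$ to be chosen. Write
\[
S(U)=U^\top KU+\sum_i\frac{u_i}{1+u_i}\xi_i^2 .
\]
The last sum has mean $\tr K$. Its coefficients are at most one, and their squares sum to at most $D$. By (F1), it is within $D$ of its mean with probability at least $1-2e^{-cD}$. By Lemmas \ref{lem:small} and \ref{lem:key}, outside an event of probability $4e^{-cD}$,
\[
|S(U)-\tr K|\le U^\top KU+D\le C\,U^\top KU\le29C\kappa\,\tau_m(U).
\]
The same holds for $\tU$, with the same centre $\tr K$. Choose $\kappa$ so that $8e^{-c\kappa m}\le e^{-m}$ for all $m\ge1$.\hfill$\square$

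\medskip
For Gaussian vectors the constant can be made explicit. Direct integration gives $\E e^{S(U)/2-U^\top KU}=(\det\Sigma)^{1/2}e^{-D/2}$ and $\E e^{-S(\tU)/2}=(\det\Sigma)^{-1/2}$. By the Cauchy--Schwarz and Markov inequalities, $\p\{S(U)-S(\tU)>2U^\top KU\}\le e^{-D/4}$. Taking $D=7m$ and applying Lemma \ref{lem:key} gives $C_1=406$.

\medskip
\noindent\textbf{Proof of (\ref{eq:oracle}).}
Define the seminorm
\[
\|x\|_*=\inf\{\|f_1\|_2+(m/n)^{1/4}\|f_2\|_4:\ \hat x=f_1+f_2\}\le\min\{\|x\|,(mV(x))^{1/4}\}.
\]
For any such decomposition, $n\min(I_x,I_x^2/\theta)\le4|f_1|^2+16|f_2|^4/(n\theta)$ pointwise. Integrating and minimizing gives $\tau_m(x)\le8\|x\|_*^2$. For $G\sim\mathcal N(0,\Gamma)$ with $\Gamma_{ij}=\gamma(i-j)$,
\[
\E V(G)\le3n\int(\E I_G)^2=\frac3n\sum_{|h|<n}(n-|h|)^2\gamma(h)^2\le3\|\Gamma\|_F^2 .
\]
Thus $\E\|G\|_*\le(3m\|\Gamma\|_F^2)^{1/4}$, and (F3) completes the proof.\hfill$\square$

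\section{Proof of Theorem \ref{thm:sharp}}

Let $\Pi$ be the projection onto the eigenspaces of $\Gamma$ with eigenvalue greater than one.

\begin{lem}\label{lem:top}
$\|\Pi x\|^2\le186\,D\,M(x)$ for every $x\in\R^n$.
\end{lem}
\noindent\textbf{Proof.}
Use primes for the quantities built from $\Gamma/2$, and put $H=2K'-K$. Its eigenvalues are $u_i^2/\{(1+u_i)(2+u_i)\}$. Hence $\Pi\preceq6H$ and $\tr H\le D$.

Let $G_z$ be the symmetric Toeplitz matrix with $x^\top G_zx=\|\hat z\hat x\|_2^2$. Then $\tr G_z=n\|z\|^2$, and $L_zL_z^\top\preceq G_z$ by (\ref{eq:hankel}). Consider the Toeplitz matrix
\[
G=2(L_{\varphi'}+L_{\varphi'}^\top)-(L_\varphi+L_\varphi^\top)+2G_{b'}+G_\varphi .
\]
By (\ref{eq:gs}), $0\preceq G-H\preceq2G_{b'}+2G_{\varphi'}+G_b+G_\varphi$. Since $D'\le D$, Lemma \ref{lem:pred} gives $\tr G\le31D$. As $G$ is positive semidefinite and Toeplitz, $x^\top Gx$ is the integral of $|\hat x|^2$ against a positive measure of mass $\tr G/n$. Therefore $x^\top Hx\le x^\top Gx\le31DM(x)$.\hfill$\square$

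\medskip
We apply the lemmas in dimension $T=2n$. Assume $\Gamma\ne0$ and rescale so that $D=\kappa m/\epsilon^2$, with $\kappa$ a large absolute constant. Let $\rho$ be the rank of $\Pi$. Put $Y=X-\Pi X$, which is independent of $\Pi X$. Its covariance $\Omega=\Gamma(\bI-\Pi)$ satisfies $\|\Omega\|\le1$. Let $\bar V=\E V(Y)$ and $A=\operatorname{diag}(\bI_n,-\bI_n)$.

\medskip
\emph{Step 1: the numerator.}
Time reversal preserves $\Omega$ and changes the sign of $A$, so $\tr(A\Omega)=0$. Let $F^2=\tr(A\Omega A\Omega)$. The Gaussian chaos inequality (Boucheron et al., 2013, Example 2.12) gives $|Y^\top AY|\le2\sqrt mF+2m$ with probability at least $1-2e^{-m}$. Given $\Pi X$, the variable $Y^\top A\Pi X$ is centred normal with variance at most $\|\Pi X\|^2$. So $2|Y^\top A\Pi X|\le\|\Pi X\|^2+2m$ with probability at least $1-2e^{-m}$. On these two events,
\begin{equation}\label{eq:s1}
|Q(X)|\le2\sqrt mF+2\|\Pi X\|^2+4m .
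\end{equation}

\emph{Step 2: $\Omega$ is nearly Toeplitz.}
For $1\le s<T$, consider the matrix $(\Omega_{i+s,j+s}-\Omega_{ij})_{0\le i,j<T-s}$. Its operator norm is at most one. Its rank is at most $2\rho$, because $\Gamma$ is Toeplitz and $\Gamma-\Omega$ has rank $\rho$. Its squared Frobenius norm is therefore at most $2\rho$. Let $\bar\Omega_h$ be the mean of the $h$th diagonal of $\Omega$. Summing over $s$ counts each pair of entries on a common diagonal once, and so
\[
\sum_{i,j}(T-|i-j|)(\Omega_{ij}-\bar\Omega_{i-j})^2\le2\rho T .
\]
Now $F^2$ is at most the sum of $\Omega_{ij}^2$ over the two diagonal $n\times n$ blocks, where $T-|i-j|>n$. Hence
\[
F\le\Big\{\sum_{|h|<n}(T-2|h|)\bar\Omega_h^2\Big\}^{1/2}+2\sqrt\rho .
\]
The sum in braces is at most $T^{-1}\sum_{|h|<T}(T-|h|)^2\bar\Omega_h^2=T\int(\E I_Y)^2$. Each $I_Y(\omega)$ is a non-negative combination of two independent $\chi_1^2$ variables, so $\E I_Y^2\ge2(\E I_Y)^2$. Thus $T\int(\E I_Y)^2\le\bar V/2$, and
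\begin{equation}\label{eq:s2}
2\sqrt mF\le\sqrt{2m\bar V}+2m+2\rho .
\end{equation}

\emph{Step 3: the lower tail of $V$.}
A smooth convex function $f$ of a standard Gaussian vector satisfies
\[
\p\Big(f<\E f-\sqrt{2m\,\E\|\nabla f\|^2}\Big)\le e^{-m}.
\]
To see this, let $\nu$ be the Gaussian measure conditioned on that event. Convexity gives $\E f-\int f\,d\nu\le(\E\|\nabla f\|^2)^{1/2}W_2$, where $W_2$ is the Wasserstein distance between the two measures. By Talagrand (1996), $W_2^2$ is at most twice the relative entropy of $\nu$, which is minus the logarithm of the probability in question.

The function $V$ is convex, and Bessel's inequality gives
\begin{equation}\label{eq:grad}
\|\nabla V(x)\|^2\le16T\int I_x^3 .
\end{equation}
Since $\E I_Y^3\le15(\E I_Y)^3$ and $\E I_Y\le1$, we obtain $\E\|\nabla V(Y)\|^2\le120\bar V$. Taking $f(z)=V(\Omega^{1/2}z)$ shows that $V(Y)\ge\bar V-16\sqrt{m\bar V}$ with probability at least $1-e^{-m}$. The sublevel sets of $V$ are convex and symmetric, so by Anderson (1955), adding the independent vector $\Pi X$ cannot increase their probability. Consequently, with probability at least $1-e^{-m}$,
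\begin{equation}\label{eq:s3}
\sqrt{\bar V}\le\sqrt{V(X)}+16\sqrt m .
\end{equation}

\emph{Step 4: the remainders.}
The variable $\|\Pi X\|^2$ dominates a $\chi^2_\rho$ variable. With probability at least $1-e^{-m}$, it is at least $\rho-2\sqrt{\rho m}$ (Laurent and Massart, 2000), and then $\rho\le2\|\Pi X\|^2+4m$. Together with (\ref{eq:s1}), (\ref{eq:s2}) and (\ref{eq:s3}), this gives
\[
|Q(X)|\le\sqrt{2mV(X)}+6\|\Pi X\|^2+37m .
\]
Lemma \ref{lem:top} bounds $\|\Pi X\|^2$ by $186\kappa\epsilon^{-2}mM(X)$. By Lemmas \ref{lem:key} and \ref{lem:small}, $cD\le58\sqrt{DV(X)}$ with probability at least $1-2e^{-cD}$. On that event, $m\le58c^{-1}\kappa^{-1/2}\epsilon\sqrt{mV(X)}$. For large $\kappa$ we thus have $37m\le\epsilon\sqrt{2mV(X)}$ and $2e^{-cD}\le e^{-m}$. The exceptional probabilities sum to at most $7e^{-m}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:seg}}

If $J$ covers no change-point, then $U_B^{(k)}$ and $U_{B'}^{(k)}$ satisfy the assumptions of Theorem \ref{thm:main}. There are at most $T/n$ intervals for each dyadic $n\le T/3$. So the probability that some such $J$ is marked is at most
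\[
\sum_n\frac Tn\sum_k\frac{n^2\alpha\pi_k}{T^2}\le\frac{2\alpha}3 .
\]
The output intervals are disjoint, so this proves (i).

Let $\eta_r$ be detectable, and let $n=n_r$ be the smallest length at which it is. Let $k$ be a filter satisfying (\ref{eq:detect}), let $m=m(n,k)$, and let $h$ be the maximum in (\ref{eq:detect}). Choose $j$ with $(j+1)n\le\eta_r<(j+2)n$ and put $J_r=(jn,(j+3)n]$. Its first and last thirds lie in the segments before and after $\eta_r$.

The expectations of the two sums of squares differ by $(n-L_k)\Delta_{r,k}\ge n\Delta_{r,k}/2$. Apply (F1) and (\ref{eq:oracle}) to both blocks, each with failure probability $e^{-3m}$. Outside an event of probability $4e^{-3m}\le e^{-m}$, both sums are within $Ch$ of their expectations and the threshold is at most $Ch$. Then $J_r$ is marked, provided $C_4$ is large. These failure probabilities sum to at most $\alpha\sum_rn_r^2/T^2\le\alpha/25$.

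Assume that none of the exceptional events occurs. Step 2 outputs an interval that meets $J_r$ and is no longer than $J_r$. This interval lies in $(\eta_r-5n,\eta_r+5n)$, so it covers no change-point other than $\eta_r$. By (i), it covers $\eta_r$.\hfill$\square$

\section{Proof of Theorem \ref{thm:opt}}

(i) Let $X$ be the changing component. All the following estimates are uniform over $\Gamma_1$, whose operator norm is bounded. We have
\[
|\E Q(X)|\ge n\Delta_T=2\sqrt{\varrho vT\log d},\qquad \var Q(X)=O(T).
\]
Next, $\E I_X^2=2(\E I_X)^2+|T^{-1}\E\hat X^2|^2$. Under $\Gamma$, $\E I_X$ converges boundedly to $\sum_h\gamma(h)e^{ih\omega}$, and $T^{-1}\E\hat X^2$ converges boundedly to zero for $\omega\ne0,\pm\pi$. Passing to $\Gamma_1$ alters each by at most $\|\Gamma_1-\Gamma\|=o(1)$. Hence $\E V(X)\sim2vT$. The Gaussian Poincar\'e inequality and (\ref{eq:grad}) give $\var V(X)=O(T)$.

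By Bernstein's inequality for trigonometric polynomials, $\max|\hat X|$ is at most twice its maximum on a regular grid of $8T$ points. So $M(X)=O_p(\log T)$, and $\epsilon^{-2}mM(X)=O_p(\epsilon\sqrt{mT})$ with $\epsilon\to0$. The threshold is therefore $\{2+o_p(1)\}\sqrt{vT\log d}$, which proves (i).

(ii) Let $W$ be the $n\times n$ Toeplitz matrix of the convolution $\gamma*\gamma$; its diagonal entries equal $v$. Put
\[
\Gamma_1=\Gamma+t\operatorname{diag}(W,-W),\qquad t=\Delta_T/(2v).
\]
For large $T$, this is positive definite and admissible in $\cH_1(\gamma,\varrho)$.

We have $\|\operatorname{diag}(W,-W)-\Gamma A\Gamma\|_F=o(\sqrt T)$. Indeed, for finitely supported $\gamma$ only boundedly many entries differ, and truncating a summable $\gamma$ alters both matrices arbitrarily little in operator norm. Also $\tr(A\Gamma A\Gamma)\sim Tv$ and $\|\Gamma^{-1}\|=O(1)$. So the eigenvalues $r_i$ of $\Gamma^{-1/2}(\Gamma_1-\Gamma)\Gamma^{-1/2}$ satisfy
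\[
\max_i|r_i|\to0,\qquad\sum_ir_i^2\sim t^2Tv=4\varrho\log d .
\]

Let $\mathcal L_k$ be the likelihood ratio of $\mathcal N(0,\Gamma_1)$ to $\mathcal N(0,\Gamma)$ in component $k$. Choose $a\in(0,1)$ with $(1+a)\varrho<1$. Under the null,
\[
\log\E\mathcal L_k^{1+a}=-\frac12\sum_i\{a\log(1+r_i)+\log(1-ar_i)\}\sim a(1+a)\varrho\log d .
\]
The inequality of von Bahr and Esseen (1965) gives
\[
\E\Big|\frac1d\sum_k\mathcal L_k-1\Big|^{1+a}\le Cd^{-a}\,\E\mathcal L_1^{1+a}\to0 .
\]
Thus the total variation distance between the null and the uniform mixture of these $d$ alternatives tends to zero.\hfill$\square$

\section{Proof of Theorem \ref{thm:pool}}

\emph{Level.} Let stars denote the quantities formed with the untruncated filters $\sum_{u\in\mathbb Z}c_{j,u}X^{(k)}_{t-Ru}$. Their transfer functions $g_j(R\omega)$ have disjoint supports. The starred outputs for different $j$ are therefore uncorrelated, and hence independent. Given the outputs for $j=0$, the variables $Z_1^*,\ldots,Z_q^*$ are independent centred Gaussian quadratic forms.

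A non-zero form $Z$ of this kind satisfies $\E Z^4\le15(\E Z^2)^2$. By H\"older's inequality,
\[
(\E Z^2/15)^{1/2}\le\E|Z|\le2\{\E Z^2\,\p(Z<0)\}^{1/2}.
\]
Thus $\p(\min_jZ_j^*>0)\le(59/60)^q\le\alpha/3$.

Let $\sigma_k^2=\var X^{(k)}_t$ and $\sigma^2=\sum_k\sigma_k^2$. By Minkowski's inequality, the $L^2(\p)$ norms of $Q_{j,k}$ and $Q_{j,k}^*$ are at most $2\sqrt{3n}\,\bar c^{\,2}\sigma_k^2$, and that of their difference is at most $4\sqrt{3n}\,\bar c\,\epsilon_R\sigma_k^2$. Soft thresholding is $1$-Lipschitz and fixes zero, so
\begin{equation}\label{eq:leak}
\E|Z_j-Z_j^*|\le48\,\bar c^{\,3}n\epsilon_R\sigma^4 .
\end{equation}
With probability at least $1-\alpha/3$, then, $\max_j|Z_j-Z_j^*|\le144q\bar c^{\,3}n\epsilon_R\sigma^4/\alpha$.

We may assume $\sigma>0$. Since $\E\exp(-u\|\bX_1\|^2/\sigma^2)\le(1+2u)^{-1/2}$ for $u>0$, we have $\p(\|\bX_1\|^2\le x\sigma^2)\le\sqrt{ex}$. This equals $\alpha/3$ at $x=\alpha^2/(9e)$. Outside these two exceptional events, (\ref{eq:psi}) implies $\min_jZ_j^*>0$. The level is therefore at most $\alpha$.

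\medskip
(i) Form the starred outputs from $X^{(k,-)}$ on $B$ and from $X^{(k,+)}$ on $B+n$. They are again independent for different $j$. Put $\theta_k=|B|^{1/2}\Delta_k(0)$, and note that $|B|\ge T/4$. The Fourier coefficients of $g_j^2$ have modulus at most one, and the zeroth equals one. The condition on $\Delta_k$ therefore places $\E Q^*_{j,k}$ between $\theta_k/2$ and $3\theta_k/2$.

By (F1), $\xi=Q^*_{j,k}-\E Q^*_{j,k}$ satisfies $\p(|\xi|>x)\le2\exp\{-c\min(x^2,x\sqrt n)\}$. For large $T$ we have $\zeta\le\sqrt n$. So, if $C_5$ is large,
\[
\E(|\xi|-\zeta)_+^2\le Ce^{-c\zeta^2}\le C\min(1,s^2/d).
\]
Using $|\soft_\zeta(z)-z|\le\zeta$, the Lipschitz property and independence, we obtain
\[
\E Z_j^*\ge\tfrac14\|\theta\|^2-\tfrac32\zeta\sqrt s\,\|\theta\|,\qquad\var Z_j^*\le C\{\|\theta\|^2+\min(d,s^2)\}.
\]
Each of $1$, $s\zeta^2$ and $\min(\sqrt d,s)$ is at most a constant times $s\log(1+\sqrt d/s)$. For large $C_6$, Chebyshev's inequality gives $\p(\min_jZ_j^*\ge1)\ge1-\alpha/2$. The bound (\ref{eq:leak}) holds here with $\sigma^2=2d$, and $nd^2\epsilon_R\to0$. So both $\max_j|Z_j-Z_j^*|$ and the right side of (\ref{eq:psi}) tend to zero in probability, uniformly over the alternative.

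\medskip
(ii) Put $y=\sqrt d/s$, $x=c\log(1+y)$ and $t^2=x/n$, where $0<c\le1/3$. For large $T$, $t^2\le1/2$. Choose $s$ components uniformly at random. Let each be white noise with variance $1\pm t$ on the first half and $1\mp t$ on the second, with independent random signs, and leave the others standard normal. These laws belong to $\cH_2(s,8c)$.

In the second moment of the mixture likelihood ratio, a component chosen in both of two independent draws contributes the factor
\[
\lambda=\tfrac12\{(1-t^2)^{-n}+(1+t^2)^{-n}\}=(1-t^4)^{-n/2}\cosh(n\operatorname{artanh}t^2)\le e^{3\min(x,x^2)}.
\]
Treating $y\le1$ and $y>1$ separately gives $\lambda-1\le3cy^2$. The number of common components is hypergeometric, so the second moment is at most $\exp\{(\lambda-1)s^2/d\}\le e^{3c}$. For small $c$, the total variation distance from the null is below $1-2\alpha$. This proves (ii) with $c_7=8c$.\hfill$\square$

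\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Aue, A., H\"ormann, S., Horv\'ath, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. \emph{Ann. Statist.} 37, 4046--4087.
\item Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 649--672.
\item Barigozzi, M., Cho, H. and Fryzlewicz, P. (2018). Simultaneous multiple change-point and factor analysis for high-dimensional time series. \emph{J. Econometrics} 206, 187--225.
\item Bastian, P., Tieplova, D., D\"ornemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.
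\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. \emph{J. R. Stat. Soc. B} 77, 475--507. arXiv:1611.08639.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\item Dette, H., Preu\ss, P. and Vetter, M. (2011). A measure of stationarity in locally stationary processes with applications to testing. \emph{J. Amer. Statist. Assoc.} 106, 1113--1124.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
\item Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119, 1633--1646.
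\item Gohberg, I. and Semencul, A. (1972). On the inversion of finite Toeplitz matrices and their continuous analogues. \emph{Mat. Issled.} 7, 201--223.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item Incl\'an, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 913--923.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\item Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.
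\item Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\item Picard, D. (1985). Testing and estimating change-points in time series. \emph{Adv. Appl. Probab.} 17, 841--867.
\item Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
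\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. \emph{Bernoulli} 27, 554--575.
\item Zhang, Y. and Shao, X. (2026). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.
\end{list}

\end{document}
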